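# All the Signal in the Structure: Sharp Coverage by Submodular Upper Bounds in Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward of a Generative Flow Network (GFN) is submodular, observed rewards bound the rewards of unobserved objects. For $C$-element subsets of $N$ actions, Larouche and Durand lower-bounded the probability that $m$ uniform trajectories yield a one-step bound on a given object. We compute this probability exactly. It is small until $m$ is of order $\binom{N}{C-1}/C$. We then show that, under the same assumptions, the same trajectories imply far more bounds. We characterize the objects that any valid argument can bound, and we bound all of them in polynomial time. For $C=o(N)$, bounding every object has a sharp threshold at $(N/\lceil C/2\rceil)\ln N$ trajectories. Finally, we treat the interactive learning loop. If each object is evaluated in a random order, then any adaptive policy proposes, in expectation, at most $N(\ln C+3)$ objects that lack a bound. This is asymptotically tight.

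## 1 Introduction

GFNs [2] build an object step by step and are trained to sample it in proportion to its reward. A reward query normally informs the learner about one object. Larouche and Durand [10] observed that diminishing returns turn three observed rewards into an upper bound on a fourth, and they train a GFN on these optimistic values.

Their main theorem [10, Theorem 4.1] concerns the event $B_x(m)$ that $m$ uniform trajectories produce such a bound on a given object $x$. With $P_p:=1/\binom{N}{C-1}$, it states that

$$
\mathbb P(B_x(m))\ge CmP_p(1-P_p)^{m-1}\Big(1-\big(1-\tfrac1N\big)^{m-1}\Big)-\binom C2m(m-1)P_p^2. \tag{1}
$$

The right-hand side never exceeds $CmP_p$, and it is vacuous once $m\ge1+2/((C-1)P_p)$. The authors leave open how to use more combinations of trajectories and how to account for the learning loop.

**Contributions.** We replace (1) by an identity valid for all $N$, $C$ and $m$ (Theorem 4.2). The identity shows that further progress requires other bounds, so we determine every state that the data can bound by any argument (Theorem 4.1). We give a finite-sample lower bound and an asymptotic formula for the probability of this larger event (Theorem 4.3), together with sharp thresholds (Theorem 4.4). The number of trajectories needed falls from order $\binom N{C-1}/C$ to order $(N/C)\ln C$ for one object, and to order $(N/C)\ln N$ for all objects at once. We then prove a tight guarantee for adaptive policies (Theorem 5.1) and estimate the size of the new bounds (Theorem 5.2).

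In the setting of the experiments in [10] with $N=1000$ and $C=15$, the expected fraction of bounded objects rises from less than $10^{-27}$ to more than $0.79$.

## 2 Related Works

**Submodular upper bounds.** To our knowledge, (1) is the only earlier estimate of $\mathbb P(B_x(m))$. Chaining marginal gains is classical [11] and gives $R(x)\le\sum_{a\in x}R(\{a\})$. This bounds every object once all singletons have been visited, which takes about $N\ln N$ uniform trajectories. We improve on this baseline by a factor $\lceil C/2\rceil$ and show that no more can be gained.

**Partial set functions.** The extension of partial data to a submodular function is studied in [3, 13]. The largest value consistent with the data is called the upper game in the theory of incomplete cooperative games [4]. On the full power set, the zero sets of nonnegative submodular functions are the families closed under union and intersection, or ring families [7]. The case $L=N$ of Theorem 4.1 is a form of this classical fact. Our version also covers rewards defined only on sets of bounded size.

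**Ring families and universal families.** Goemans, Gupta and Jaillet [8] bound the length of chains of ring families. Theorem 5.1 borrows from that literature the idea of tracking a smallest known set containing each element. Universal families [1, 5] are fixed collections of sets whose values control the maximum of every nonnegative submodular function. Those sets are designed freely, whereas ours are short prefixes of sampled trajectories.

**Coupon collecting.** Our limit law resembles the law for collecting two copies of every coupon [6]. Its proof uses negative association [9] and a covariance comparison in the style of Newman [12].

## 3 Problem Setting

We follow the notation of [10]. The action set $\mathcal A$ has $N$ elements, and a state is a subset of $\mathcal A$. The terminating states are $\mathcal X:=\{x:|x|=C\}$, where $2\le C\le N$. A trajectory $\tau=(s_0,\dots,s_C)$ starts at $s_0=\emptyset$ and adds one new action per step. The reward of every state on a collected trajectory is observed.

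What can be inferred depends on the domain of the reward, so we fix a *horizon* $L$ with $C\le L\le N$.

**Assumption 3.1 (Admissible reward).** The reward $R$ is defined and nonnegative on sets of size at most $L$, and positive on $\mathcal X$. Whenever $s\subseteq s'$, $|s'|<L$ and $a\notin s'$,
$$R(s\cup\{a\})-R(s)\ge R(s'\cup\{a\})-R(s').$$

The case $L=C$ assumes nothing beyond [10]. The case $L=N$ applies when the reward is nonnegative and submodular on all subsets, as in their graph tasks. Telescoping gives

$$
R(s\cup s')+R(s\cap s')\le R(s)+R(s')\qquad\text{if }|s\cup s'|\le L. \tag{2}
$$

By nonnegativity, each term on the left of (2) is at most the right-hand side.

### 3.1 Generative Flow Networks

A GFN trains a forward policy $P_F$ to terminate at $x$ with probability $P(x)\propto R(x)$. A backward policy draws a trajectory given its terminating state. The uniform backward policy orders the elements of $x$ uniformly at random. Our results do not depend on the training loss.

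## 4 Submodular Upper Bounds

Let $\mathcal D$ be the set of states visited by $m$ trajectories, and let $p_{x,a}:=x\setminus\{a\}$ denote a parent of $x$. We compare two notions of coverage.

**Definition 4.1 (One-step coverage [10]).** A terminating state $x$ is *covered* if $p_{x,a}$, $s$ and $s\cup\{a\}$ belong to $\mathcal D$ for some $a\in x$ and $s\subsetneq p_{x,a}$. In that case $R(x)\le R(p_{x,a})+R(s\cup\{a\})-R(s)$. We write $B_x(m)$ for this event and $\kappa(m)$ for the number of covered terminating states.

**Definition 4.2 (Certified states).** A state $s$ is *certified* if
$$\sup\{R'(s):R'\text{ is admissible and }R'=R\text{ on }\mathcal D\}<\infty .$$
We write $B^*_x(m)$ for the event that $x$ is certified and $\kappa^*(m)$ for the number of certified terminating states.

A state that receives a finite upper bound from any rule valid under Assumption 3.1 is certified. In particular, $B_x(m)\subseteq B_x^*(m)$.

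**Assumption 4.1 (Uniform collection).** The $m\ge2$ trajectories are independent and uniformly distributed.

### 4.1 Generating Upper Bounds

Suppose that $C\ge3$, that one trajectory begins with $b,a$, and that another begins with $c,a$. Neither visits $\{a\}$, yet (2) gives $R(\{a\})\le R(\{a,b\})+R(\{a,c\})$. This operation, followed by unions, reaches every certified state.

**Definition 4.3 (Entry sets and cores).** If a trajectory selects $a$ at step $i$, its state $s_i$ is an *entry set* of $a$. List the entry sets of $a$, and give each entry set $E$ the label $u(E):=R(E)$. A *merge* replaces two listed sets $K,K'$ satisfying $|K\cup K'|\le L$ by $K\cap K'$, with label $u(K)+u(K')$. If the two sets are nested, we keep the label of the smaller one instead. Perform merges in any order until none is possible. The remaining sets are the *cores* of $a$.

**Theorem 4.1 (Which states can be bounded).** For any collection of trajectories, a terminating state $x$ is certified if and only if every $a\in x$ has a core $K_a\subseteq x$. In that case
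$$R(x)\le\sum_{a\in x}u(K_a).$$

*Proof sketch.* Sufficiency follows from (2). If no core of $a$ lies in $x$, consider $f(s):=\mathbb 1[a\in s]-\sum_K\mathbb 1[K\subseteq s]$, where $K$ ranges over the cores of $a$. Adding a multiple of $f$ to $R$ preserves admissibility and all observations, and it raises $R(x)$ without limit. See Appendix A.1. ∎

### 4.2 Expected Coverage

We first settle the event in (1).

**Theorem 4.2 (Exact probability of a one-step bound).** Let $P_e:=(1-P_p)/(N-C+1)$. Under Assumption 4.1, every $x\in\mathcal X$ satisfies
$$
\mathbb P(B_x(m))=1-(1-CP_p)^m-C\Big[(1-P_e)^m-(1-P_e-P_p)^m\Big].
$$

*Proof sketch.* Visiting two different parents of $x$ always covers $x$. The complement of $B_x(m)$ therefore splits into $C+1$ disjoint events with explicit probabilities. See Appendix A.2. ∎

The formula accounts for every way of combining trajectories in Definition 4.1. It gives $\mathbb P(B_x(m))\le CmP_p$, so the small size of (1) is a limitation of the one-step rule itself.

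For certified states, the relevant parameter is
$$h:=\min\Big\{C,\Big\lfloor\frac{L+1}2\Big\rfloor\Big\}.$$
It equals $\lceil C/2\rceil$ when $L=C$, and it equals $C$ when $L\ge2C-1$. Put $\mu:=mh/N$ and $\theta:=\frac{h-1}{2(N-1)}$, and define

$$
\beta_m:=\Big(1-\frac hN\Big)^m+\frac mN\sum_{i=2}^h\Big(1-\frac{\min\{C,L+1-i\}}N\Big)^{m-1},
$$

$$
\varepsilon_m:=2h\theta\Big(\mu+\frac{\mu^2}8\Big)\Big(1-\frac{(1-\theta)h}N\Big)^{m-2}.
$$

**Theorem 4.3 (Probability of an upper bound).** Suppose Assumption 4.1 holds, and let $x\in\mathcal X$.

1. For all $N,C,L,m$,
$$\mathbb P(B_x^*(m))\ge1-C(\beta_m+\varepsilon_m),\qquad \mathbb P\big(\kappa^*(m)=|\mathcal X|\big)\ge1-N(\beta_m+\varepsilon_m).$$
2. If $N\to\infty$ and $C\ln N=o(\sqrt N)$, then, uniformly in $L$ and $m$,
$$\mathbb P(B_x^*(m))=(1-\beta_m)^C+o(1),\qquad \mathbb P\big(\kappa^*(m)=|\mathcal X|\big)=(1-\beta_m)^N+o(1).$$

*Proof sketch.* Two entry sets of $a$ typically share only $a$. Hence $\{a\}$ is typically certified exactly when $a$ is selected at step 1, or at steps $i$ and $j$ of two trajectories with $i+j\le L+1$. This condition fails with probability $\beta_m$, and the failures of different actions are nearly independent. See Appendix A.4. ∎

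The thresholds can be located under the weaker condition $C=o(N)$.

**Theorem 4.4 (Sharp thresholds).** Suppose Assumption 4.1 holds, $N\to\infty$ and $C=o(N)$. For every fixed $\delta\in(0,1)$,
$$
\mathbb P\big(\kappa^*(m)=|\mathcal X|\big)\to
\begin{cases}
1&\text{if } m\ge(1+\delta)\frac Nh\ln N,\\[2pt]
0&\text{if } m\le(1-\delta)\frac Nh\ln N.
\end{cases}
$$
If also $C\to\infty$, the same holds for $\mathbb P(B_x^*(m))$ with $\ln C$ in place of $\ln N$.

*Proof sketch.* Above the threshold, the entry sets of $a$ of size at most $h$ intersect in $\{a\}$. Below it, some action has only entry sets that are too large to merge, and Theorem 4.1 rules out every bound. See Appendix A.5. ∎

**Corollary 4.1 (Expected coverage).** Under Assumption 4.1, $\mathbb E[\kappa(m)]$ equals $\binom NC$ times the expression in Theorem 4.2. Moreover,
$$\mathbb E[\kappa(m)]\le m(N-C+1),\qquad \mathbb E[\kappa^*(m)]\ge\binom NC\big(1-C(\beta_m+\varepsilon_m)\big).$$

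*Proof.* Sum over $x$, and use $\binom NC CP_p=N-C+1$. ∎

Restricting either count to unobserved states lowers it by at most $m$.

## 5 Certifying States During Training

Algorithm 1 maintains the cores while a GFN is being trained.

> **Algorithm 1 (one online step).**
> 1. Choose a terminating state $x$ with any policy, for example $P_F$.
> 2. Order $x$ uniformly at random as $a_1,\dots,a_C$, and query $R$ along this trajectory.
> 3. For each $i$, append $\{a_1,\dots,a_i\}$ to the list of $a_i$. Merge until no merge is possible.
> 4. Train on observed rewards and on bounds from Theorem 4.1, using the one-step bound whenever it exists and is smaller.

Over $m$ trajectories there are $mC$ insertions and at most $mC$ merges. Each requires one scan of a list, at cost $O(mC)$. Maintaining the cores thus takes amortized time $O(mC^2)$ per trajectory. Finding the bound for a given $x$, or finding that none exists, also takes time $O(mC^2)$.

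### 5.1 Data Efficiency

We now drop Assumption 4.1. The policy in step 1 may depend on the entire past, and it need not explore. Let $M$ be the number of rounds, over an infinite run, in which the chosen state is not yet certified. Write $H_r:=\sum_{j=1}^r1/j$, with $H_0=0$.

**Theorem 5.1 (Coverage in the learning loop).** For every horizon $L$ and every policy, Algorithm 1 satisfies
$$\mathbb E[M]\le N(H_C+2).$$
For every $L$, some policy has $\mathbb E[M]\ge(N-C)H_C$.

*Proof sketch.* Track one small certified set around each action. An uncertified proposal misses part of the set tracked by one of its actions. The random order then shrinks that set, and a harmonic potential drops by at least one in expectation. See Appendix A.6. ∎

The two bounds agree to first order when $C\to\infty$ and $C=o(N)$. Under the one-step rule, each trajectory supplies one parent with $N-C+1$ children. A policy can then propose uncovered states for at least $\binom N{C-1}/C$ rounds.

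The random order cannot be omitted when $L=C$. If a policy visits distinct terminating states and always selects the same action last, that action's entry sets never merge. This gives $\binom{N-1}{C-1}$ uncertified rounds.

**Corollary 5.1 (Coverage of any distribution).** Suppose step 1 draws independently from a distribution $Q$ on $\mathcal X$, such as the target $P$. After $m$ rounds, the expected $Q$-mass of uncertified states is at most $N(H_C+2)/(m+1)$.

*Proof.* This expected mass is nonincreasing in $m$, and its sum over $m\ge0$ is $\mathbb E[M]$. ∎

### 5.2 Size of the Bounds

Merging adds labels, so its cost should be quantified. We compare it with the classical bound $\sum_{a\in x}R(\{a\})$, which requires observing the singletons.

Let $E,E'$ be the two smallest entry sets of $a$, with ties broken by trajectory index. Set $v(a):=R(E)$ if $E=\{a\}$. Otherwise, set $v(a):=R(E)+R(E')$ if both sets exist and merge to $\{a\}$. Let $V_x$ be the event that $v(a)$ is defined for all $a\in x$. On $V_x$ we have $R(x)\le U(x):=\sum_{a\in x}v(a)$.

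**Theorem 5.2 (Average size).** Under Assumption 4.1, $\mathbb P(V_x)\ge1-C(\beta_m+2h\theta)$, and
$$
\mathbb E\sum_{x\in\mathcal X}U(x)\,\mathbb 1[V_x]\le\Big(2+\frac{3N}{m+1}\Big)\sum_{x\in\mathcal X}\sum_{a\in x}R(\{a\}).
$$

*Proof sketch.* Besides $a$, the two smallest entry sets contain at most $3N/(m+1)$ actions on average, and these actions are uniformly distributed. See Appendix A.7. ∎

## 6 Numerical Comparison

The table evaluates our formulas at the parameters used in [10]: $N=1000$ and a budget of $10^4$ queries, so $m=\lfloor10^4/C\rfloor$. Each entry bounds the probability that a given terminating state receives an upper bound. The second row uses the estimate $(1-(1-1/N)^m)^C$, which follows from negative association (Appendix A.3).

| Rule | $C=5$ | $C=10$ | $C=15$ |
|---|---|---|---|
| One-step bounds [10] | $<2.5\cdot10^{-7}$ | $<3.8\cdot10^{-18}$ | $<10^{-27}$ |
| Sum of observed singletons | $<0.49$ | $<0.011$ | $<2.1\cdot10^{-5}$ |
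| Theorem 4.3, $L=C$ | $>0.95$ | $>0.88$ | $>0.79$ |
| Theorem 4.3, $L=N$ | $>0.99$ | $>0.99$ | $>0.98$ |

## 7 Conclusion

We computed the probability of a one-step submodular bound exactly and characterized all states that a history can bound. For $C=o(N)$, uniform collection bounds every terminating state after about $(C/h)N\ln N\le2N\ln N$ queries, and no valid rule does so with asymptotically fewer. With a random evaluation order, every adaptive learner meets only $O(N\ln C)$ states without a bound, in expectation.

**Limitations and Future Work.** As in [10], coverage refers to the existence of a finite bound. A bound obtained by merging can be looser than a one-step bound, and Theorem 5.2 controls its size only on average, relative to the singleton bound. Our impossibility results concern Assumption 3.1, so extra knowledge such as monotonicity can yield more bounds. We ran no training experiments, and the effect of the new bounds on distribution matching remains open.

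## 8 AI Use Statement

This paper, including its proofs, was written by an AI system.

## A Proofs

### A.1 Proof of Theorem 4.1

Let $R'$ be admissible and equal to $R$ on $\mathcal D$. By (2), nonnegativity and induction on the merges, every listed set $K$ satisfies $R'(K)\le u(K)$. So every set obtainable by merges is certified.

If every $a\in x$ has a core $K_a\subseteq x$, then $x=\bigcup_{a\in x}K_a$. All partial unions have size at most $C\le L$, so (2) gives $R'(x)\le\sum_{a\in x}u(K_a)$.

Conversely, suppose that some $a\in x$ has no core inside $x$. Let $\mathcal K$ be its possibly empty family of cores, and set
$$f(s):=\mathbb 1[a\in s]-\sum_{K\in\mathcal K}\mathbb 1[K\subseteq s].$$
This function has four properties.

1. *It has diminishing returns.* The gain from adding $b\notin s$ is $\mathbb 1[b=a]-\sum_{K\ni b}\mathbb 1[K\setminus\{b\}\subseteq s]$, which is nonincreasing in $s$.
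2. *It is nonnegative when $|s|\le L$.* Any two cores have a union larger than $L$, so $s$ contains at most one core. If it contains one, then $a\in s$.
3. *It vanishes on $\mathcal D$.* If $a\notin s$, all terms are zero. If $a\in s\in\mathcal D$, then $s$ contains the entry set of $a$ on a trajectory through $s$. Every entry set contains a core, so $s$ contains exactly one core.
4. *It satisfies $f(x)=1$.* This holds by the choice of $a$.

For every $\lambda>0$, the reward $R+\lambda f$ is therefore admissible, agrees with $R$ on $\mathcal D$, and takes the value $R(x)+\lambda$ at $x$. Thus $x$ is not certified. ∎

### A.2 Proof of Theorem 4.2

Fix $x$. For $a\in x$, let $\mathcal T_a^p$ be the set of trajectories that visit $p_{x,a}$. Let $\mathcal T_a^e$ be the set of trajectories having an entry set of $a$ that is a proper subset of $x$.

**Lemma A.1.** The event $B_x(m)$ occurs if and only if the sample meets both $\mathcal T_a^p$ and $\mathcal T_a^e$ for some $a\in x$.

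*Proof.* Given an entry set $E\subsetneq x$ of $a$, take $s=E\setminus\{a\}$. Then $s\subsetneq p_{x,a}$, and both $s$ and $s\cup\{a\}$ were visited. Conversely, if $s\subsetneq p_{x,a}$, any trajectory through $s\cup\{a\}$ has an entry set of $a$ contained in $s\cup\{a\}\subsetneq x$. ∎

A uniform trajectory lies in $\mathcal T_a^p$ with probability $P_p$. To find the probability of $\mathcal T_a^e$, extend the trajectory to a uniform permutation of $\mathcal A$. The action $a$ precedes all $N-C$ actions outside $x$ with probability $1/(N-C+1)$. This is exactly the event that $a$ has an entry set contained in $x$. That entry set equals $x$ with probability $P_p/(N-C+1)$. Hence $\mathcal T_a^e$ has probability $P_e$.

The sets $\mathcal T_a^p$ are pairwise disjoint, and
$$\mathcal T_a^p\cap\mathcal T_a^e=\emptyset,\qquad \mathcal T_b^p\subseteq\mathcal T_a^e\quad(b\in x,\ b\ne a).$$
By Lemma A.1, the complement of $B_x(m)$ is then the disjoint union of the following events.

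- No parent of $x$ is visited. This has probability $(1-CP_p)^m$.
- For a given $a\in x$, the sample meets $\mathcal T_a^p$ and misses $\mathcal T_a^e$, so it visits no other parent. This has probability $(1-P_e)^m-(1-P_e-P_p)^m$.

Adding these $C+1$ probabilities proves the theorem. ∎

### A.3 Lemmas on Uniform Trajectories

**Notation.** Put $\pi:=h/N$, $\nu:=mC/N$ and $\eta:=2h\theta=h(h-1)/(N-1)$. The definition of $h$ gives

$$C/2\le h\le C,\qquad 2h-1\le L,\qquad\text{and}\qquad L\le2h\ \text{ if } h<C. \tag{3}$$

The *position* $I_{t,a}\in\{1,\dots,C,\infty\}$ is the step at which trajectory $t$ selects $a$, with $\infty$ if it never does. For fixed $a$, these positions are independent, and each finite value has probability $1/N$. Conditionally on them, the sets $E\setminus\{a\}$, for the entry sets $E$ of $a$, are independent uniform subsets of $\mathcal A\setminus\{a\}$ of the corresponding sizes.

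We use two standard correlation results.

- **Harris's inequality.** Two nondecreasing functions of independent real random variables have nonnegative covariance.
- **Negative association [9].** A family is negatively associated if nondecreasing functions of disjoint subfamilies have nonpositive covariance. A uniformly permuted vector has this property. It is preserved by taking independent unions, and by applying nondecreasing functions to disjoint subfamilies.

Each vector $(I_{t,a})_{a\in\mathcal A}$ is a uniform permutation of $(1,\dots,C,\infty,\dots,\infty)$. Reading $\infty$ as a large real number, the whole family of positions is thus negatively associated.

Call $a$ *isolated* if $\{a\}$ is certified. Let $k_a\sim\mathrm{Bin}(m,\pi)$ count the positions of $a$ that are at most $h$. Let $G_a$ be the event that $a$ has position 1 in some trajectory, or finite positions $i,j$ in two trajectories with $i+j\le L+1$. The indicator of $G_a^c$ is nondecreasing in the positions of $a$.

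**Lemma A.2.** For every action $a$:

1. $\mathbb P(G_a^c)=\beta_m$, and $G_a$ implies $k_a\ge1$.
2. Given any positions for which $G_a$ holds, the value $v(a)$ of Section 5.2 is undefined with probability at most $\eta$.
3. For $k\ge1$, $\mathbb P(a\text{ is not isolated}\mid k_a=k)\le(N-1)\theta^k$.
4. $\mathbb P(G_a\text{ holds and }a\text{ is not isolated})\le\varepsilon_m$.

*Proof.* **1)** Let $i$ be the smallest position of $a$. If $i>h$, then either $i=\infty$ or, by (3), $2i>L+1$. So $G_a$ fails in this case, which has probability $(1-\pi)^m$. If $2\le i\le h$, then $G_a$ fails exactly when the other $m-1$ positions all exceed $\min\{C,L+1-i\}$. This minimum is at least $i$, so the trajectory attaining $i$ is unique. Summing over that trajectory and over $i$ gives $\beta_m$.

**2)** If $a$ has position 1, then $v(a)$ is defined. Otherwise its two smallest positions satisfy $i+j\le L+1$, so the two entry sets can be merged. They share an action other than $a$ with probability at most $(i-1)(j-1)/(N-1)$. If $h=C$, then $i,j\le h$. If $h<C$, then $(i-1)+(j-1)\le2h-1$. In both cases $(i-1)(j-1)\le h(h-1)$.

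**3)** Since $2h-1\le L$, the $k$ entry sets of size at most $h$ can all be merged. Given which trajectories supply them, these sets are independent, with sizes uniform on $\{1,\dots,h\}$. Each contains a given $b\ne a$ with probability $\theta$. A union bound over $b$ gives the claim.

**4)** Apply part 2 when $k_a=1$ and part 3 when $k_a\ge2$. Since $\binom mk\le\binom m2\binom{m-2}{k-2}$, the probability is at most
$$
\eta\mu(1-\pi)^{m-1}+(N-1)\sum_{k\ge2}\binom mk(\pi\theta)^k(1-\pi)^{m-k}
\le\Big(\eta\mu+(N-1)\theta^2\frac{\mu^2}2\Big)(1-\pi+\pi\theta)^{m-2}.
$$
Finally, $(N-1)\theta^2\le\eta/4$. ∎

We treat one state and all states together.

- For one state $x$, let $J:=x$, $x_a:=x$ and $\Gamma:=B_x^*(m)$.
- For all states, let $J:=\mathcal A$, fix a terminating state $x_a\ni a$ for each $a$, and let $\Gamma:=\{\kappa^*(m)=|\mathcal X|\}$.

Write $n:=|J|$. In both cases, by (2),

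$$
\{\text{every }a\in J\text{ is isolated}\}\subseteq\Gamma\subseteq\{x_a\text{ is certified for every }a\in J\}. \tag{4}
$$

For an integer $r\ge1$, call $a$ *$r$-clean* if each of its entry sets shares fewer than $r$ actions other than $a$ with $x_a$, and likewise with each other entry set of $a$. Set
$$\gamma_r:=\Big(\nu+\frac{\nu^2}2\Big)\Big(\frac{eC^2}{rN}\Big)^r.$$

**Lemma A.3.** For each $a\in J$, let $F_a$ be an event whose indicator is a nondecreasing function of the positions of $a$. Suppose that $x_a$ is not certified whenever $F_a$ holds and $a$ is $r$-clean. Let $W:=\sum_{a\in J}\mathbb 1[F_a]$ and $w:=\mathbb EW>0$. Then
$$\mathbb P(\Gamma)\le\min\Big\{\mathbb P(W=0)+w\gamma_r,\ \frac4w+2\gamma_r\Big\}.$$

*Proof.* Condition on the positions of $a$, and let $\ell$ of them be finite. Cleanliness involves $\ell+\binom\ell2$ comparisons. Each fails with probability at most
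$$\binom{C-1}r\Big(\frac{C-1}{N-1}\Big)^r\le\Big(\frac{eC^2}{rN}\Big)^r.$$
The quantity $\ell+\binom\ell2$ is nonincreasing in the positions and has mean at most $\nu+\nu^2/2$. Harris's inequality therefore gives
$$\mathbb P(F_a\text{ holds and }a\text{ is not }r\text{-clean})\le\gamma_r\,\mathbb P(F_a).$$

Let $W'$ count the actions $a\in J$ for which this last event occurs, so $\mathbb EW'\le w\gamma_r$. By (4), $\Gamma$ implies $W'=W$. Hence $\mathbb P(\Gamma)\le\mathbb P(W=0)+\mathbb P(W'\ge1)$, which gives the first bound.

Likewise, $\mathbb P(\Gamma)\le\mathbb P(W\le w/2)+\mathbb P(W'\ge w/2)$. Negative association gives $\operatorname{Var}W\le w$. The second bound now follows from the inequalities of Chebyshev and Markov. ∎

### A.4 Proof of Theorem 4.3

By Lemma A.2, an action fails to be isolated with probability at most $\beta_m+\varepsilon_m$. Part 1 follows from (4) and a union bound.

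For part 2, we show that $\mathbb P(\Gamma)-(1-\beta_m)^n\to0$ along any sequence of parameters with $N\to\infty$ and $C\ln N=o(\sqrt N)$. We may pass to subsequences.

**Step 1: reduction to small $m$.** Let $m_0:=\lceil3(N/h)\ln N\rceil$. For $m\le m_0$, both $\mu$ and $\nu$ are $O(\ln N)$. Since $\beta_m\ge(1-\pi)^m$,

$$
\frac{\varepsilon_m}{\beta_m}\le\frac{\eta(\mu+\mu^2/8)}{(1-\pi)^2}\,e^{\theta\mu/(1-\pi)}=O\Big(\frac{C^2\ln^2N}N\Big)=o(1). \tag{5}
$$

Similarly, $\gamma_1=o(1)$. Also $\beta_m\le(1+\mu)(1-\pi)^{m-1}$, so $N\beta_{m_0}\to0$. By part 1, both $\mathbb P(\Gamma)$ and $(1-\beta_m)^n$ tend to 1 at $m=m_0$. Both are nondecreasing in $m$, so we may assume $m\le m_0$.

**Step 2: reduction to positions.** Take $F_a:=G_a^c$ and $r=1$, so that $w=n\beta_m$. Suppose $F_a$ holds and $a$ is 1-clean. Two entry sets of sizes $i,j$ have a union of size $i+j-1>L$, so no merge is possible. Every entry set contains an action other than $a$, and this action lies outside $x_a$. By Theorem 4.1, $x_a$ is not certified, and Lemma A.3 applies.

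If $w\to\infty$, that lemma gives $\mathbb P(\Gamma)\to0$, and also $(1-\beta_m)^n\le e^{-w}\to0$. We may therefore assume that $w$ is bounded. Lemmas A.2 and A.3 give
$$\mathbb P(W=0)-n\varepsilon_m\le\mathbb P(\Gamma)\le\mathbb P(W=0)+w\gamma_1.$$
By (5), it follows that $\mathbb P(\Gamma)=\mathbb P(W=0)+o(1)$.

**Step 3: reduction to two actions.** Enumerate the indicators $\mathbb 1[F_a]$, $a\in J$, as $\xi_1,\dots,\xi_n$. They are negatively associated. Let $Y_j:=\prod_{i\le j}(1-\xi_i)$. Then
$$\mathbb EY_j=(1-\beta_m)\,\mathbb EY_{j-1}-\operatorname{Cov}(Y_{j-1},\xi_j).$$
Both $-Y_{j-1}$ and $Y_{j-1}+\sum_{i<j}\xi_i$ are nondecreasing in $\xi_1,\dots,\xi_{j-1}$. Hence
$$0\le\operatorname{Cov}(Y_{j-1},\xi_j)\le-\sum_{i<j}\operatorname{Cov}(\xi_i,\xi_j).$$
Iterating and using symmetry,

$$
0\le(1-\beta_m)^n-\mathbb P(W=0)\le\binom n2\big(\beta_m^2-\mathbb E[\xi_1\xi_2]\big). \tag{6}
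$$

**Step 4: two actions.** In a single trajectory, compare the joint law of the positions of two actions with the product of its marginals. The likelihood ratio is $N/(N-1)\ge1$ when exactly one position is finite. When neither is finite, it is
$$\rho:=1-\frac C{(N-1)(N-C)}.$$

Let $A$ be the event that no trajectory contains both actions. On $A$, the true law of their $2m$ positions is at least $\rho^m$ times the product law. Under the product law, $A$ has probability at least $1-mC^2/N^2$, and its indicator is nondecreasing. Harris's inequality gives
$$\mathbb E[\xi_1\xi_2]\ge\rho^m\Big(1-\frac{mC^2}{N^2}\Big)\beta_m^2=(1-o(1))\beta_m^2,$$
because $mC^2/N^2=\nu C/N\to0$. Since $w$ is bounded, the right-hand side of (6) tends to zero. ∎

### A.5 Proof of Theorem 4.4

In both cases of the theorem, $n\to\infty$ and the claimed threshold is $(N/h)\ln n$.

**Above the threshold.** Let $\bar\theta:=\max\{C/N,1/n\}$, so that $\theta\le\bar\theta\to0$. For $k\ge1$,
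$$(N-1)\theta^k=\tfrac{h-1}2\,\theta^{k-1}\le n\bar\theta^{k-1}\le n^2\bar\theta^k.$$
By Lemma A.2 for $k\ge1$, and trivially for $k=0$,
$$\mathbb P(a\text{ is not isolated}\mid k_a=k)\le\min\{1,n^2\bar\theta^k\}\le(n^2\bar\theta^k)^{\delta/4}.$$
Average over $k_a$ and use $\mu\ge(1+\delta)\ln n$ to get
$$\mathbb P(a\text{ is not isolated})\le n^{\delta/2}\exp\big(-\mu(1-\bar\theta^{\delta/4})\big)\le n^{-1-\delta/2+o(1)}.$$
By (4) and a union bound, $\mathbb P(\Gamma)\to1$.

**Below the threshold.** Let $d:=\lfloor\delta h\rfloor$, $r:=d+1$ and $h':=\min\{C,h+d\}$. Let $F_a$ be the event that every position of $a$ exceeds $h'$.

Suppose $F_a$ holds and $a$ is $r$-clean. If $h'=C$, then $a$ has no core. Otherwise $h<C$, and every entry set has size at least $h+d+1$. By (3), two entry sets then have a union of size at least
$$2(h+d+1)-(d+1)>2h\ge L,$$
so no merge is possible. Each entry set has at least $h+d\ge r$ actions other than $a$, so it is not contained in $x_a$. In either case $x_a$ is not certified, and Lemma A.3 applies.

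Since $h'\le(1+\delta)h$ and $h'/N\to0$,
$$w=n(1-h'/N)^m\ge n^{1-(1-\delta^2)(1+o(1))}\to\infty.$$
Moreover, $\nu\le2\ln N$ and $r>\delta C/2$, so
$$\gamma_r=O(\ln^2N)\Big(\frac{2eC}{\delta N}\Big)^r.$$
For large $N$, the last factor is $O(N^{-1/2})$ when $C\le\sqrt N$, and at most $2^{-\delta\sqrt N/2}$ when $C>\sqrt N$. Thus $\gamma_r\to0$, and $\mathbb P(\Gamma)\le4/w+2\gamma_r\to0$. ∎

### A.6 Proof of Theorem 5.1

We use the identity $\frac1r\sum_{j=0}^{r-1}H_j=H_r-1$.

**Upper bound.** We only use merges whose union has size at most $C$, and these are allowed for every $L$. Let $g:=\lceil C/2\rceil$.

For each action $a$, the analysis tracks a certified set $K_a\ni a$, initially undefined. A round with chosen state $x$ is *active* for $a$ if $a\in x$ and $K_a$ is either undefined or not contained in $x$. If a round is active for no action, then $x$ is a union of certified sets, so it is certified by (2). It thus suffices to bound the expected number of active rounds for each action by $H_C+2$.

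In an active round, let $i$ be the position of $a$ and $E$ its entry set. Update $K_a$ as follows.

- If $K_a$ is undefined and $i\le g$, set $K_a:=E$.
- If $|K_a|=r+1$ and $i\le C-r$, set $K_a:=K_a\cap E$. This is allowed because $|K_a\cup E|\le r+i\le C$.

In all other cases, leave $K_a$ unchanged. We always have $r\le g-1\le C/2$. Define the potential to be $H_g+2$ while $K_a$ is undefined, and
$$\phi(r):=H_r+\frac{4r}C\qquad\text{when }|K_a|=r+1.$$
Condition on the past and on $x$. We show that the potential drops by at least 1 in expectation in every active round.

*Case 1: $K_a$ is undefined.* An update occurs with probability $g/C\ge1/2$. Given an update, the new $r$ is uniform on $\{0,\dots,g-1\}$. The new potential then has mean $H_g-1+2(g-1)/C\le H_g$. So the expected drop is at least 1.

*Case 2: $|K_a|=r+1$.* Since $K_a\not\subseteq x$, we have $r':=|K_a\cap x|-1\le r-1$. The variable $S:=|K_a\cap E|-1$ is uniform on $\{0,\dots,r'\}$, because the order is uniform. As $\phi$ is increasing,
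$$\mathbb E[\phi(r)-\phi(S)]\ge\phi(r)-\frac1r\sum_{j=0}^{r-1}\phi(j)\ge1+\frac{2r}C.$$
Given $i$, the set $E\setminus\{a\}$ is a uniform $(i-1)$-subset of $x\setminus\{a\}$. Hence $S$ is stochastically nondecreasing in $i$, and conditioning on $i\le C-r$ cannot decrease the expectation above. Since $r\le C/2$, the expected drop is at least
$$\Big(1-\frac rC\Big)\Big(1+\frac{2r}C\Big)\ge1.$$

The potential is nonnegative and does not change in inactive rounds. Over any finite number of rounds, the expected number of active rounds for $a$ is therefore at most $H_g+2\le H_C+2$. Monotone convergence and a sum over $a$ finish the upper bound.

**Lower bound.** Fix a set $A_0$ of $C$ actions, and process the actions $a\notin A_0$ one at a time. For each, start with $T:=A_0$. While $T\ne\emptyset$, pick $b\in T$ and choose $x:=(A_0\setminus\{b\})\cup\{a\}$. Then replace $T$ by its intersection with the new entry set of $a$.

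When $x$ is chosen, every earlier entry set of $a$ contains $b$, and so does every core of $a$. By Theorem 4.1, $x$ is not certified. If $|T|=r$, the next size of $T$ is uniform on $\{0,\dots,r-1\}$. The expected number $e_r$ of remaining rounds satisfies $e_0=0$ and $e_r=1+\frac1r\sum_{j<r}e_j$, so $e_r=H_r$. Each of the $N-C$ actions contributes $H_C$ uncertified rounds in expectation. ∎

### A.7 Proof of Theorem 5.2

The bound on $\mathbb P(V_x)$ follows from parts 1 and 2 of Lemma A.2 and a union bound.

Extend the trajectories to independent uniform permutations of $\mathcal A$. The positions of $a$ in them are distributed as $\lceil N\omega_t\rceil$, where $\omega_1,\dots,\omega_m$ are independent and uniform on $(0,1)$. The two smallest $\omega_t$ have means $1/(m+1)$ and $2/(m+1)$. So the two smallest positions $i\le j$ satisfy $\mathbb E[i+j-2]\le3N/(m+1)$.

Given the positions, the actions preceding $a$ in each of these two permutations form a uniform subset of $\mathcal A\setminus\{a\}$. By (2), every entry set satisfies $R(E)\le\sum_{b\in E}R(\{b\})$. Since all rewards are nonnegative,
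$$
\mathbb E\big[v(a)\,\mathbb 1[v(a)\text{ is defined}]\big]\le2R(\{a\})+\frac{3N}{m+1}\cdot\frac1{N-1}\sum_{b\ne a}R(\{b\}).
$$
Summed over $a\in\mathcal A$, the right-hand side equals $\big(2+\frac{3N}{m+1}\big)\sum_aR(\{a\})$. Every action belongs to the same number of terminating states, which gives the claim. ∎
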